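\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}_{\star}}
\newcommand{\Rad}{\mathcal{R}_{\Cs}}
\newcommand{\Rmax}{\mathcal{R}_{\max}}
\newcommand{\Yn}{\mathcal{Y}_n}
\newcommand{\dn}[1]{\|#1\|_O^*}
\newcommand{\eps}{\epsilon}
\newcommand{\vbeta}{\boldsymbol{\beta}}

\begin{document}
\title{The Exact Leading Term of the Rademacher Complexity of Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kloft, R\"uckert and Bartlett bounded the Rademacher complexity of multiple kernel learning with a sum of two block norms, including the elastic net. We replace their bound by one whose leading term is asymptotically exact, constant included, uniformly over all symmetric regularizers. This term is the value of an extremal problem about one kernel at a time. For every symmetric constraint on the kernel weights, it is attained asymptotically by the coordinate kernels of the hypercube. The bound has a correction term, which drops out of the resulting generalization bound. For a sum of two block norms, we show that the leading term is the exact asymptotic worst case whenever one summand dominates, and that the correction can be necessary when the two are balanced.
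\end{abstract}

\section{Introduction}
Multiple kernel learning (MKL) lets the data decide how to combine $M$ candidate kernels. The statistical price of this freedom depends on the regularizer, and it is usually measured by the Rademacher complexity on $n$ examples. The available estimates fall into three groups:
\begin{itemize}
\item[(I)] Some treat a single $\ell_p$ block norm. Cortes, Mohri and Rostamizadeh \cite{CMR} found the optimal orders $\sqrt{\ln M/n}$ for $p=1$ and $M^{1/4}/\sqrt n$ for $p=4/3$; see also \cite{KBSZ,KB}. For one-dimensional blocks, Awasthi, Frank and Mohri \cite{AFM} obtained better constants from Haagerup's sharp Khintchine inequality.
\item[(II)] Others allow composite regularizers. Kloft, R\"uckert and Bartlett \cite{KRB} treated sums of two block norms. Later bounds use strong convexity \cite{KST} or a decomposition into simpler classes \cite{MP,MPR}.
\item[(III)] Localized analyses \cite{KB,Suz,SS} give faster rates for the excess risk, under additional assumptions on the spectra of the kernels and on their dependence.
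\end{itemize}
For a composite regularizer, these results do not give the value of the worst case, nor the kernels that attain it. Comparisons between dependent and independent random variables \cite{GLSW,MS} are suited to finding its order of magnitude, but they lose a constant factor.

In this paper we remove that loss. We define a number $V$ that depends only on $n$ and the regularizer. For arbitrary normalized kernels, the MKL class splits into boundedly many subclasses of complexity at most $(1+\eps)V$, while suitable independent kernels have complexity at least $(1-\eps)V$. No relation between $n$ and $M$ is assumed. We then evaluate $V$ by a convex comparison between Rademacher sums in Hilbert space and the simple random walk, and work out the consequences for the norms of \cite{KRB}.

\section{Generalized MKL}
This section introduces the hypothesis class and the quantities in our bounds.

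\subsection{Classifiers and Regularizers}
Let $x_1,\dots,x_n$ be independent copies of an input $x$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A class $\mathcal C$ has Rademacher complexity $\mathcal R_{\mathcal C}=\E\sup_{c\in\mathcal C}\frac1n\sum_i\sigma_ic(x_i)$. All kernels $k_m$ have feature maps $\Phi_m$ into separable Hilbert spaces and are normalized by $k_m(x,x)\le1$. A \emph{kernel family} consists of $M$ kernels and an input distribution. It is \emph{independent} if the $\Phi_m(x)$ are independent and centered.

Let $\|\cdot\|_O$ be a \emph{symmetric} norm on $\R^M$, that is, one invariant under permutations and sign changes, and let $\dn{\cdot}$ be its dual. We study
\[
\Cs=\Big\{x\mapsto\sum_{m}\langle w_m,\Phi_m(x)\rangle\ :\ \big\|(\|w_1\|,\dots,\|w_M\|)\big\|_O\le1\Big\}.
\]
By duality, $\Rad=\E\dn{S}$, where $S_m=\|\frac1n\sum_i\sigma_i\Phi_m(x_i)\|$. Let $\Rmax$ be the supremum of $\Rad$ over all kernel families, and put
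\[
A=\dn{\mathbf 1}=\frac{M}{\|\mathbf 1\|_O},\qquad \rho^2=\E\sup_{c\in\Cs}\frac1n\sum_{i}c(x_i)^2 .
\]
Every $c\in\Cs$ is bounded by $A$, so $\rho\le A$. The main theorem of \cite{KRB} concerns the norms
\begin{equation}\label{family}
\|v\|_O=C_1\|v\|_p+C_2\|v\|_q,\qquad C_1,C_2\ge0,\quad C_1+C_2=1 .
\end{equation}
It states that
\begin{equation}\label{old}
\Rad\le A\Big(\sqrt{\frac{2\ln M}n}+\frac1{\sqrt n}\Big),
\end{equation}
and that $\Rad\le A/\sqrt n$ if $p,q\ge2$.

We call $\|\cdot\|_O$ a \emph{kernel weight norm} if $\|v\|_O^2=\inf_{\theta\in\Theta}\sum_mv_m^2/\theta_m$ for some $\Theta\subset(0,\infty)^M$. Such norms arise from learning a kernel $\sum_m\theta_mk_m$ with $\theta\in\Theta$, and they include $\ell_p$ for $p\le2$ \cite{MiP}. The identity $(s+t)^2=\inf_{0<\eta<1}\{s^2/\eta+t^2/(1-\eta)\}$ for $s,t\ge0$ shows that they include \eqref{family} for all $p,q\le2$. Their duals satisfy $(\dn{v})^2=\sup_{\theta\in\Theta}\sum_m\theta_mv_m^2$. Hence $v\mapsto(\dn{\sqrt{|v|}})^2$, with the root taken coordinatewise, is again a symmetric norm.

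For $v\ge0$, let $v^\downarrow$ be the decreasing rearrangement and $T_j(v)=v_1^\downarrow+\dots+v_j^\downarrow$. We use Ky Fan's theorem \cite{Bha}: if $T_j(v)\le T_j(v')$ for all $j$, then $\|v\|\le\|v'\|$ in every symmetric norm.

\subsection{The One-Kernel Problem}
Write $Y\in\Yn$ if the law of $Y$ is a finite mixture of laws of variables $\|\frac1n\sum_i\sigma_i\Phi(x_i)\|$, each formed from one normalized kernel and one input distribution. Let $Q_Y(u)=\inf\{t\ge0:\Prob(Y>t)\le u\}$. We define the \emph{profile} $a(Y)\in\R^M$ and the number $V$ by
\[
a_j(Y)=M\int_{(j-1)/M}^{j/M}Q_Y(u)\,du,\qquad V=\sup_{Y\in\Yn}\dn{a(Y)} .
\]
The dependence between kernels plays no part in this definition. We have
\begin{equation}\label{stoploss}
T_j(a(Y))=\min_{t\ge0}\{jt+M\,\E(Y-t)_+\},
\end{equation}
with the minimum at $t=Q_Y(j/M)$.

Two kernels matter most. The \emph{sign kernel} is $k(x,x')=xx'$ with $x$ uniform on $\{-1,1\}$. Thus $M$ independent sign kernels are the coordinate kernels of the hypercube. The sign kernel gives $Y=B$ in law, where
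\[
W_n=\sigma_1+\dots+\sigma_n,\qquad B=|W_n|/n .
\]
We also put $b=a(B)$ and $Z=|W_{n+1}|/n$. The \emph{identity kernel} is $\mathbf 1\{x=x'\}$ with $x$ uniform on a finite set. It gives $Y=1/\sqrt n$ with probability tending to one as the set grows. Therefore
\begin{equation}\label{Vlow}
V\ge\max\{\dn{b},\,A/\sqrt n\}.
\end{equation}

Finally, for $t\in[0,1]$ and $u\in(0,1]$ let
\begin{gather*}
I(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t),\\
\beta(u)=\max\{t\in[0,1]:nI(t)\le\ln(1/u)\},
\end{gather*}
and $\vbeta=(\beta(j/M))_{j=1}^M$. Since $I(t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}$, we have $I''\ge1$, and $I(t)/t^2$ increases from $1/2$ to $\ln2$. It follows that $\beta(u)^2/\ln(1/u)$ is nondecreasing in $u$ and that
\begin{equation}\label{beta}
\min\{n,\ln(1/u)\}\le n\beta(u)^2\le2\ln(1/u).
\end{equation}

\section{Theoretical Results}
We first recall how a complexity estimate becomes a generalization bound, in the form given in \cite{MRT}; see also \cite{BM}.

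\begin{theorem}\label{known}
Let the labels lie in $\{-1,1\}$ and let $\ell:\R\to[0,1]$ be $L$-Lipschitz. With probability at least $1-\delta$, every $c\in\mathcal C$ satisfies
\[
\E\,\ell(yc(x))\le\frac1n\sum_{i}\ell(y_ic(x_i))+2L\mathcal R_{\mathcal C}+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\]
\end{theorem}

Throughout, $0<\eps\le1/8$ and $u_0=\exp(-16/\eps^3)$. The symbol $\sim$ means that a ratio tends to one. Our main result is the following.

\begin{theorem}\label{main}
There is an integer $J$ depending only on $\eps$, with $\ln J=O(\eps^{-4}\ln(1/\eps))$, such that the following holds for all $n$, $M$ and symmetric norms.
\begin{itemize}
\item[(a)] For every kernel family, $\Cs$ is a union of at most $J$ nonrandom classes, each of Rademacher complexity at most $(1+5\eps)V$. Consequently,
\begin{equation}\label{new}
\Rad\le(1+5\eps)V+\rho\sqrt{2J/n}.
\end{equation}
In the setting of Theorem \ref{known}, with probability at least $1-\delta$, every $c\in\Cs$ satisfies
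\begin{equation}\label{gen}
\E\,\ell(yc(x))\le\frac1n\sum_{i}\ell(y_ic(x_i))+2L(1+5\eps)V+\sqrt{\frac{\ln(J/\delta)}{2n}} .
\end{equation}
\item[(b)] If $M\ge1/u_0$, some independent family has $\Rad\ge(1-5\eps)V$. Moreover, $\rho/\sqrt n=o(V)$ as $n,M\to\infty$, uniformly over symmetric norms and independent families.
\item[(c)] For a kernel weight norm, $V\le\dn{\sqrt{a(Z^2)}}$. If also $M\ge1/u_0$, then
\[
(1-2\eps)(1-n^{-1/2})V\le\dn{b}\le V,
\]
and $M$ independent sign kernels have $\Rad\ge(1-3\eps)\dn{b}$.
\end{itemize}
\end{theorem}

The same method gives a bound with explicit constants.

\begin{theorem}\label{explicit}
For every symmetric norm, $\Rmax\le\dn{\vbeta}+2A/\sqrt n$. Along any sequence of $n$, $M$ and norms with $\sqrt n\,\dn{\vbeta}/A\to\infty$, we have $\Rmax\sim\dn{\vbeta}\sim\dn{b}$.
\end{theorem}

Let us relate these statements to earlier bounds. By part (b), $V$ cannot be replaced in \eqref{new} by any smaller multiple of itself, whatever constant is put in front of $\rho$. By part (c), for $p,q\le2$ this optimal term is asymptotically the dual norm of an explicit vector of binomial quantiles. In effect, \eqref{old} charges every kernel the largest of these quantiles. We shall see in Section \ref{sec:block} that this can lose an unbounded factor for the elastic net.

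The parameter $\rho$, and the passage from a union of classes to \eqref{new}, follow Maurer, Pontil and Romera-Paredes \cite{MPR}. Their decomposition for MKL uses $M$ classes, so the dependence on $M$ multiplies $\rho$. Here the number of classes does not depend on $M$. Describing a symmetric norm of independent variables by quantiles is an idea from \cite{GLSW,MS}, where it is done up to constant factors.

\subsection{Rademacher Sums in Hilbert Space}
The first lemma will identify the extremal kernel. Related comparisons are known for even functions of the norm that have a convex second derivative \cite{PinA,JS}. That class does not contain $(|s|-t)_+^2$ or $(s^2-t)_+$, which we need. We cover these at the cost of one extra step of the walk.

\begin{lemma}\label{convex}
Let $\phi_1,\dots,\phi_n$ be vectors of norm at most one in a Hilbert space, and let $h$ be convex and nondecreasing on $[0,\infty)$. Then
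\[
\E\,h\Big(1+\Big\|\sum_{i=1}^n\sigma_i\phi_i\Big\|^2\Big)\le\E\,h(W_{n+1}^2).
\]
In particular, $\E h(Y^2)\le\E h(Z^2)$ for all $Y\in\Yn$.
\end{lemma}

\begin{proof}
Put $X_i=\sum_{l\le i}\sigma_l\phi_l$ and $U_i=1+\|X_i\|^2$. We show by induction that $\E h(U_i)\le\E h(W_{i+1}^2)$ for all such $h$. For $i=0$, both sides equal $h(1)$.

Let $i\ge1$. Replace $h$ by its piecewise linear interpolant at the squares $j^2$ with $j\equiv i+1\pmod2$. The right side is unchanged. The left side does not decrease, because $U_i\ge1$. So it suffices to treat $h(u)=u$, for which $\E U_i\le i+1$, and $h(u)=(u-j^2)_+$ with $j\ge2$ and $j\equiv i+1\pmod 2$.

In the second case, condition on $X_{i-1}$ and write $u=U_{i-1}$. Then $U_i-j^2=s+\sigma_it$, where
\[
s\le u+1-j^2,\qquad |t|\le2\sqrt{u-1}\le j+\frac{u-1}j .
\]
The conditional mean of $h(U_i)$ is $\max\{0,(s+|t|)/2,s\}$. This is at most
\[
\tilde h(u)=\max\Big\{0,\ \frac{j+1}{2j}\big(u-(j-1)^2\big),\ u+1-j^2\Big\},
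\]
a convex nondecreasing function. An integer $l\ge0$ with $l\equiv i\pmod2$ satisfies either $l\le j-1$, and then $\tilde h(l^2)=0$, or $l\ge j+1$, and then $\tilde h(l^2)=l^2+1-j^2$. In both cases $\tilde h(l^2)=\frac12h((l-1)^2)+\frac12h((l+1)^2)$. The induction hypothesis now gives
\[
\E h(U_i)\le\E\tilde h(U_{i-1})\le\E\tilde h(W_i^2)=\E h(W_{i+1}^2).
\]
The claim about $Y$ follows by rescaling and conditioning on the sample.
\end{proof}

The second lemma controls the tails. Part (a) uses Pinelis' hyperbolic cosine argument \cite{PinB}, and part (b) is the usual change of measure. Part (c) is an additive counterpart, with leading constant one, of an estimate for Gaussian order statistics in \cite{BLT}.

\begin{lemma}\label{tails}\leavevmode
\begin{itemize}
\item[(a)] If $Y\in\Yn$, then $\Prob(Y\ge t)\le2e^{-nI(t)}$ for $t\in[0,1]$. Hence $Q_Y(u)\le\beta(u/2)$.
\item[(b)] If $u\le u_0$, then $\Prob(B\ge(1-\eps)\beta(u))\ge u^{1-\eps/2}\ge2u/\eps^3$.
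\item[(c)] For every kernel family, $D=\max_j(S_j^\downarrow-\beta(j/M))_+$ satisfies $\E D\le2/\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $u\mapsto\cosh(\lambda\sqrt u)$ is convex and increasing. So for a fixed vector $X$ and $\|\phi\|\le1$,
\begin{align*}
\E\cosh(\lambda\|X+\sigma_1\phi\|)&\le\tfrac12\cosh(\lambda(\|X\|+1))+\tfrac12\cosh(\lambda(\|X\|-1))\\
&=\cosh(\lambda\|X\|)\cosh\lambda .
\end{align*}
Iterating gives $\E\cosh(\lambda nY)\le\cosh^n\lambda$. Now use Markov's inequality and $\sup_{\lambda\ge0}(\lambda t-\ln\cosh\lambda)=I(t)$.

(b) Let $s=\ln(1/u)\ge16/\eps^3$ and $F=\{W_n\ge(1-\eps)n\beta(u)\}$. If $n\le s$, then $\Prob(F)\ge2^{-n}\ge u^{1-\eps/2}$.

If $n>s$, then $n\beta(u)^2\ge s$ by \eqref{beta}. Let $\Prob'$ make the signs independent with mean $t=(1-\eps/2)\beta(u)$. Chebyshev's inequality gives $\Prob'(F)\ge1-4/(\eps^2s)\ge1-\eps/4$. The relative entropy of $\Prob'$ with respect to $\Prob$ is $nI(t)\le(1-\eps/2)^2s$. By the data processing inequality,
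\[
\Prob'(F)\ln\frac1{\Prob(F)}\le(1-\tfrac\eps2)^2s+\ln2\le(1-\tfrac\eps2)(1-\tfrac\eps4)s .
\]
Again $\Prob(F)\ge u^{1-\eps/2}$. Finally, $u^{-\eps/2}\ge e^{8/\eps^2}\ge2/\eps^3$.

(c) Fix $0<s<1$ and let $f(t)=e^{nI(t-s)}$ for $t>s$, and $f(t)=0$ otherwise. If $D>s$, then for some $j$ at least $j$ coordinates of $S$ exceed $\beta(j/M)+s$. This forces $\beta(j/M)<1$, so each of them has $f(S_m)\ge M/j$. Thus $\Prob(D>s)\le\frac1M\sum_m\E f(S_m)$. Using (a), $I(t+s)\ge I(t)+sI'(t)+s^2/2$ and $I''\ge1$, we get
\begin{align*}
\E f(S_m)&=\Prob(S_m>s)+\int_0^{1-s}nI'(t)e^{nI(t)}\Prob(S_m>t+s)\,dt\\
&\le2e^{-ns^2/2}\Big(1+\int_0^1nI'(t)e^{-nsI'(t)}I''(t)\,dt\Big)
=2e^{-ns^2/2}\Big(1+\frac1{ns^2}\Big).
\end{align*}
Therefore $\sqrt n\,\E D\le\frac32+\int_{3/2}^\infty2e^{-z^2/2}(1+z^{-2})\,dz=\frac32+\frac43e^{-9/8}<2$.
\end{proof}

\subsection{Proofs of the Main Bounds}
Both directions of Theorem \ref{main} use the same device. Adding a small fraction of sign kernels raises the top of a profile almost to its largest possible value, and costs little elsewhere.

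For $Y\in\Yn$, let $Y'\in\Yn$ be the mixture of $Y$ and $B$ with weights $1-\eps$ and $\eps$, and write $a'=a(Y')$. Note that $a'=b$ when $Y=B$. By \eqref{stoploss} and Lemma \ref{tails}(b),
\begin{align}
T_j(a')&\ge(1-\eps)T_j(a(Y))&&\text{for all } j,\label{bulk}\\
a'_j&\ge(1-\eps)\beta(u)&&\text{if } u\le u_0\text{ and } j\le2Mu/\eps^2.\label{head}
\end{align}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let the law of $Y$ be the average of the laws of $S_1,\dots,S_M$. Since $T_j(S)\le jt+\sum_m(S_m-t)_+$ for all $t$, \eqref{stoploss} and \eqref{bulk} give
\begin{equation}\label{mean}
\E T_j(S)\le T_j(a')/(1-\eps).
\end{equation}
Put $d=\lceil\ln(1/u_0)/\ln(1+\eps)\rceil$ and divide $\{1,\dots,M\}$ into the groups
\[
G_0=\{j\le u_0M\},\qquad G_l=\Big\{j:(1+\eps)^{l-1}<\frac j{u_0M}\le(1+\eps)^l\Big\}\quad(1\le l\le d).
\]
Let $R_l=\max_{j\in G_l}T_j(S)/T_j(a')$, with $R_l=0$ if $G_l$ is empty. We first show that
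\begin{equation}\label{ratio}
\E R_l\le\frac{1+\eps}{1-\eps}\qquad(0\le l\le d).
\end{equation}
For $l\ge1$, let $j_0=\min G_l$. Every $j\in G_l$ has $T_j(S)\le(1+\eps)T_{j_0}(S)$ and $T_j(a')\ge T_{j_0}(a')$, so \eqref{mean} applies. For $j\in G_0$, either $\beta(j/M)=1$ or $n\beta(j/M)^2\ge\ln(1/u_0)$. In both cases
\[
S_j^\downarrow\le\Big(1+\frac{\sqrt n\,D}{\sqrt{\ln(1/u_0)}}\Big)\beta(j/M).
\]
The factor in parentheses has mean at most $1+\eps$ by Lemma \ref{tails}(c), and $\beta(j/M)\le a'_j/(1-\eps)$ by \eqref{head}. This proves \eqref{ratio}.

Next we sort the classifiers by the weight they put on each group. For $c\in\Cs$, let $\omega_1\ge\dots\ge\omega_M$ be the ordered block norms of an admissible weight vector, let $\omega_{M+1}=0$, and define
\[
\nu_l(c)=\sum_{j\in G_l}(\omega_j-\omega_{j+1})T_j(a').
\]
Summation by parts gives $\sum_l\nu_l(c)=\langle\omega,a'\rangle\le V$ and
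\[
\frac1n\sum_i\sigma_ic(x_i)\le\langle\omega,S^\downarrow\rangle=\sum_j(\omega_j-\omega_{j+1})T_j(S)\le\sum_l\nu_l(c)R_l .
\]
Round each $\nu_l(c)$ up to a multiple $\bar\nu_l$ of $\eps V/(d+1)$, and put classifiers with the same vector $\bar\nu$ into one class. There are at most $J=\lceil(d+1)/\eps+1\rceil^{d+1}$ classes. Each has complexity at most
\[
\sum_l\bar\nu_l\,\E R_l\le\frac{(1+\eps)^2}{1-\eps}V\le(1+5\eps)V .
\]
Theorem \ref{known} and a union bound give \eqref{gen}.

Let $X_e$ be the supremum of $\frac1n\sum_i\sigma_ic(x_i)$ over the $e$-th class. The Efron--Stein bound for suprema \cite[Theorem 11.1]{BLM} yields
\[
\operatorname{Var}X_e\le\frac1n\Big(\rho^2+\sup_{c\in\Cs}\E c(x)^2\Big)\le\frac{2\rho^2}n .
\]
Since $\E\max_eX_e\le\max_e\E X_e+(\sum_e\operatorname{Var}X_e)^{1/2}$, we obtain \eqref{new}.

\medskip
(b) Let $M\ge1/u_0$, $Y\in\Yn$ and $j_1=\lceil\eps^{-2}\rceil$. We first show that the top $j_1$ entries of $a'$ are almost equal. By Lemma \ref{tails}(a) and the monotonicity of $\beta(u)^2/\ln(1/u)$,
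\[
a_1(Y'^2)\le\int_0^1\beta\Big(\frac u{2M}\Big)^2du\le\beta(1/M)^2\Big(1+\frac2{\ln M}\Big)\le(1+\eps)^2\beta(1/M)^2 .
\]
Hence \eqref{head} with $u=1/M$ gives
\begin{equation}\label{flat}
a'_{j_1}\ge(1-2\eps)\sqrt{a_1(Y'^2)}\ge(1-2\eps)a'_1 .
\end{equation}

Let $X_m=Q_{Y'}(U_m)$, with $U_1,\dots,U_M$ independent and uniform on $(0,1)$. Fix $j$. The number $N$ of indices with $U_m\le j/M$ has mean $j$ and variance at most $j$. Given the set of these indices, each corresponding $X_m$ has mean $T_j(a')/j$. Keeping the first $\min\{N,j\}$ of them, as in the correlation gap argument of \cite{Yan}, we find
\[
\frac{\E T_j(X)}{T_j(a')}\ge\frac{\E\min\{N,j\}}j=1-\frac{\E|N-j|}{2j}\ge1-\frac1{2\sqrt j}.
\]
This is at least $1-\eps$ for $j\ge j_1$. For $j<j_1$, \eqref{flat} gives
\[
\E T_j(X)\ge\frac j{j_1}\E T_{j_1}(X)\ge(1-\eps)\,j\,a'_{j_1}\ge(1-3\eps)T_j(a').
\]
By Jensen's inequality and Ky Fan's theorem,
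\begin{equation}\label{iid}
\E\dn{X}\ge\dn{\E X^\downarrow}\ge(1-3\eps)\dn{a'} .
\end{equation}

Choose $Y$ with $\dn{a(Y)}\ge(1-\eps)V$. By \eqref{bulk}, the right side of \eqref{iid} is then at least $(1-5\eps)V$. The law of $X$ is a mixture of products of one-kernel laws, so one of these products satisfies the same lower bound. To realize it, take the product of the input distributions and multiply each feature map by its own uniform sign, included in the input. This is an independent family, and its $S_m$ are independent with the required laws.

Now consider any independent family. Since $\|\omega\|_1\le A$ and $\omega_1b_1\le V$, we have $\E c(x)^2\le\|\omega\|_2^2\le AV/b_1$. The square function is $2A$-Lipschitz on $[-A,A]$, so symmetrization and contraction \cite{BLM} give $\rho^2\le AV/b_1+4A\Rad$. We also have $\rho\le A\le\sqrt n\,V$, so $\Rad=O(V)$ by \eqref{new} with $\eps=1/8$. Therefore
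\[
\frac{\rho^2}{nV^2}\le\frac1{\sqrt n\,b_1}+O(n^{-1/2}).
\]
The right side tends to zero by \eqref{head} and \eqref{beta}.

\medskip
(c) For $Y\in\Yn$ we have $a_j(Y)^2\le a_j(Y^2)$. Lemma \ref{convex} and \eqref{stoploss} give $T_j(a(Y^2))\le T_j(a(Z^2))$. Applying Ky Fan's theorem to the norm $v\mapsto(\dn{\sqrt{|v|}})^2$ proves the first claim.

Put $\tilde b=\sqrt{a(B^2)}$. Since $Z\le B+1/n$, it follows that
\[
V\le\dn{\tilde b}+A/n\le\dn{\tilde b}+V/\sqrt n .
\]
We have $\tilde b_{j+1}\le b_j$, and $(1-2\eps)\tilde b_1\le b_{j_1}$ by \eqref{flat}. For $j\le j_1$ use $T_j(\tilde b)\le j\tilde b_1$. For $j>j_1$ use $T_j(\tilde b)\le\tilde b_1+T_j(b)$ and $b_{j_1}\le\eps^2T_j(b)$. In both cases $(1-2\eps)T_j(\tilde b)\le T_j(b)$, which proves the second claim. The last claim is \eqref{iid} with $Y=B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
The upper bound follows from $S^\downarrow\le\vbeta+D\mathbf 1$ and Lemma \ref{tails}(c). The condition on the sequence forces $M\to\infty$, by \eqref{beta}. For $M\ge1/u_0$, \eqref{iid} with $Y=B$ gives $\Rmax\ge(1-3\eps)\dn{b}$. Finally, \eqref{head} for $j\le u_0M$ and \eqref{beta} for the other indices give
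\[
\dn{\vbeta}\le\frac{\dn{b}}{1-\eps}+A\sqrt{\frac{2\ln(1/u_0)}n} .
\]
The last term is $o(\dn{\vbeta})$, and $\eps$ is arbitrary.
\end{proof}

\section{Block Norm and Elastic Net MKL}\label{sec:block}
We now specialize to the norms \eqref{family}, whose parameters may vary with $n$ and $M$. Let $r$ be the conjugate exponent of $p$, let $g$ be standard normal, and put
\[
\gamma=\frac{C_1M^{1/p}}{C_2M^{1/q}}\in[0,\infty].
\]
We use the central limit theorem with convergence of moments. It implies that, as $n,M\to\infty$, both $\sqrt n\,Q_Z$ and the step function with values $\sqrt n\,b_j$ converge to $Q_{|g|}$ in $L_2(0,1)$. For the step function, note that averaging over cells is a contraction in $L_2$ and converges strongly to the identity.

\subsection{One Dominant Summand}
\begin{theorem}\label{unbalanced}
If $n,M\to\infty$ and $\gamma\to0$ or $\gamma\to\infty$, then
\[
\Rmax\sim V\sim\max\{\dn{b},\,A/\sqrt n\}.
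\]
\end{theorem}

This covers every fixed choice of $p,q,C_1,C_2$, because for $p=q$ we may take $C_2=0$. The worst case is given asymptotically by sign kernels or by identity kernels. For fixed $1<p\le2$ and $\gamma\to\infty$, its value is $\|g\|_{L_r}A/\sqrt n$, with the constant that appears in \cite{AFM}.

\begin{proof}
By Theorem \ref{main}(b) and \eqref{Vlow}, it suffices to bound $\Rmax$ by $1+o(1)$ times the maximum. We may assume $\gamma\to\infty$, so that $A\sim M^{1/r}/C_1$. Passing to a subsequence, let $r\to r_0\in[1,\infty]$ and $p\to p_0$. If $r_0<\infty$, Jensen's inequality and Lemma \ref{convex} give
\[
\Rad\le\frac{\E\|S\|_r}{C_1}\le\frac{M^{1/r}}{C_1}\|Z\|_{L_{\max\{r,2\}}}\sim\frac A{\sqrt n}\|g\|_{L_{\max\{r_0,2\}}} .
\]
This settles $r_0\le2$.

For $r_0>2$, take a continuous nonzero $f\ge0$ on $[0,1]$ and put $v_j=f(j/M)$. Then $\|v\|_O\sim C_1M^{1/p}\|f\|_{L_{p_0}}$ and $\sqrt n\langle v,b\rangle/M\to\int fQ_{|g|}$. Optimizing over $f$ gives
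\[
\liminf\sqrt n\,\dn{b}/A\ge\|g\|_{L_{r_0}} .
\]
This settles $2<r_0<\infty$. For $r_0=\infty$, it shows that $\sqrt n\,\Rmax/A\to\infty$, by \eqref{iid}. The first part of Theorem \ref{explicit} then verifies the hypothesis of its second part, so $\Rmax\sim\dn{b}$.
\end{proof}

\subsection{The Elastic Net}
\begin{theorem}\label{elastic}
Let $p=1$ and $q=2$.
\begin{itemize}
\item[(a)] If $C_1^2M\ge1$, then
\[
\Rmax\le\frac1{C_1}\Big(\beta\Big(\frac1{C_1^2M}\Big)+\frac2{\sqrt n}\Big)\le\frac{\sqrt{2\ln(C_1^2M)}+2}{C_1\sqrt n}.
\]
The first inequality is an asymptotic equality when $n\to\infty$ and $C_1^2M\to\infty$.
\item[(b)] For $C_1,C_2>0$, let $\lambda>0$ solve $M\,\E(Z-C_1\lambda)_+^2=C_2^2\lambda^2$. Then $\Rmax\le\frac54\lambda$. For every integer $K\ge1$, $\Cs$ is a union of $K$ classes of complexity at most $(1+1/K)\lambda$. If $n,M\to\infty$ and $\gamma\to\gamma_0\in(0,\infty)$, then
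\[
\lambda\sim V\sim\frac t{C_1\sqrt n},\qquad\text{where } t>0\text{ solves }\ \gamma_0^2\,\E(|g|-t)_+^2=t^2 .
\]
\end{itemize}
\end{theorem}

For example, let $C_1=M^{-\alpha}$ and $\ln M=o(n)$. For $0\le\alpha<1/2$, the worst case is asymptotically $\sqrt{1-2\alpha}$ times the bound \eqref{old}. For $\alpha=1/2$, we get $t\approx0.59$ and $V\approx1.2A/\sqrt n$, whereas \eqref{old} gives $(1+\sqrt{2\ln M})A/\sqrt n$.

\begin{proof}
(a) Since $\|v\|_O\ge\max\{C_1\|v\|_1,\|v\|_2\}$, we have $\dn{S}\le t/C_1+\|(S-t)_+\|_2$ for all $t\ge0$. Take $u=1/(C_1^2M)$ and $t=\beta(u)$. If $t=1$, the second term vanishes. Otherwise Lemma \ref{tails}(a) gives $\Prob(S_m>t+s)\le2ue^{-ns^2/2}$, so $\E(S_m-t)_+^2\le4u/n$. This proves the upper bound.

For $u\le u_0$, let $j=\lceil(\eps C_1)^{-2}\rceil\le2Mu/\eps^2$. The indicator vector of $\{1,\dots,j\}$ has norm at most $(1+\eps)C_1j$. So \eqref{head} gives $\dn{b}\ge\frac{1-\eps}{1+\eps}\beta(u)/C_1$. Now apply \eqref{iid}, and note that $\sqrt n\,\beta(u)\to\infty$.

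(b) Let $X=\|(S-C_1\lambda)_+\|_2/(C_2\lambda)$. The function $u\mapsto(\sqrt u-C_1\lambda)_+^2$ is convex and nondecreasing, so $\E X^2\le1$ by Lemma \ref{convex}. For every $v\ge0$,
\[
\langle v,S\rangle\le\lambda\big(C_1\|v\|_1+C_2\|v\|_2X\big).
\]
Hence $\dn{S}\le\lambda\max\{1,X\}\le\lambda(1+X^2/4)$, which gives the first claim. The unit ball is covered by the sets
\[
\{C_1\|v\|_1\le l/K,\ \ C_2\|v\|_2\le1-(l-1)/K\},\qquad l=1,\dots,K,
\]
which gives the second.

The dual unit ball is the sum of an $\ell_\infty$-ball of radius $C_1$ and an $\ell_2$-ball of radius $C_2$. So $\lambda'=\dn{b}$ solves $\sum_j(b_j-C_1\lambda')_+^2=C_2^2\lambda'^2$. By the $L_2$ convergence noted above, both $C_1\sqrt n\,\lambda$ and $C_1\sqrt n\,\lambda'$ tend to $t$. Theorem \ref{main}(c) gives $V\sim\lambda'$.
\end{proof}

\subsection{Balanced Summands and Repeated Kernels}
One might expect $\Rmax\sim V$ to hold for all the norms \eqref{family}. It does not, because repeating one kernel many times can be worse than using independent ones. So the correction in \eqref{new} and the condition on $\gamma$ in Theorem \ref{unbalanced} cannot be dropped.

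\begin{theorem}\label{counter}
There are fixed $p\in(1,2)$ and $\gamma\in(0,\infty)$ such that, for $q=2$, we have $\liminf_{n,M\to\infty}\Rmax/V>1$.
\end{theorem}

\begin{proof}
Let $t\ge2$ be an integer, to be chosen large, and let $r=2t^2$. For $\eta>0$ define
\[
F_\eta(v)=\min_{y+z=v}\{(y/t)^r+\eta t^2z^2\}.
\]
The minimizer satisfies $ry^{r-1}/t^r=2\eta t^2z$. Thus $F_\eta(v)$ is smooth, and its derivatives grow polynomially in $v$, locally uniformly in $\eta$. Let $\alpha_1=\|y\|_{L_r}$ and $\alpha_2=\|z\|_{L_2}$ for the minimizer at $v=|g|$ and $\eta=1$. We take $\gamma=\alpha_1/\alpha_2$.

\emph{Passing to the limit.} For a random variable $X$ with law $\mu$, put
\[
\Lambda(\mu)=\inf_{X=X_1+X_2}\max\{\|X_1\|_{L_r}/\alpha_1,\ \|X_2\|_{L_2}/\alpha_2\}.
\]
Conditioning on $X$ shows that this depends only on $\mu$. It is Lipschitz with respect to the $L_2$ distance between quantile functions. Up to a factor that depends only on $M$, the norm $\dn{v}$ equals $\Lambda$ of the empirical law of the coordinates of $v$. The law $\mu_0$ of $|g|$ has $0<\Lambda(\mu_0)\le1$.

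Take $\lfloor\tau M\rfloor$ copies of one sign kernel, and let the other kernels be further independent sign kernels. By the central limit theorem and the law of large numbers, the empirical law of $\sqrt n\,S$ converges in distribution, for the distance above, to $\mu_\tau=(1-\tau)\mu_0+\tau\delta_{|g|}$. Theorem \ref{main}(c) and Fatou's lemma give $\liminf\Rad/V\ge\E\Lambda(\mu_\tau)$. It remains to show that $\E\Lambda(\mu_\tau)>1$ for small $\tau>0$.

\emph{Expansion in $\tau$.} Put $f(s,\eta)=F_\eta(|g|/(1+s/t^2))$, $H=\E f$, $h=f-H$, and
\[
\Psi(s,\eta,\tau)=H(s,\eta)+\tau h(s,\eta)-(\alpha_1/t)^r-\eta t^2\alpha_2^2 .
\]
If $\Lambda(\mu_\tau)<1+s/t^2$, inserting a nearly optimal decomposition into $F_\eta$ gives $\Psi<0$. So $\Psi(s,\eta,\tau)=0$ implies $\Lambda(\mu_\tau)\ge1+s/t^2$.

Subscripts on $f$, $h$, $H$ and $\Psi$ now denote partial derivatives. At $(s,\eta,\tau)=(0,1,0)$ we have $\Psi=\Psi_\eta=0$, $H_s<0$ and $H_{\eta\eta}<0$. The implicit function theorem solves $\Psi=\Psi_\eta=0$ for $s(\tau)$ and $\eta(\tau)$. Differentiating at $\tau=0$ gives $s'=-h/H_s$, so $\E s'=0$, and
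\begin{equation}\label{second}
|H_s|\,\E s''=\frac{H_{ss}\,\E h^2}{H_s^2}-\frac{2\,\E(hh_s)}{H_s}+\frac{\E(h_\eta-hH_{s\eta}/H_s)^2}{|H_{\eta\eta}|}.
\end{equation}
On $\{|g|\le\ln(1/\tau)\}$, the derivatives of $h$ up to any fixed order are bounded by a power of $\ln(1/\tau)$. On this event the solution therefore exists for small $\tau$, and $s(\tau)=\tau s'+\tau^2s''/2+o(\tau^2)$ uniformly. The complement has probability smaller than any power of $\tau$, and there we use $\Lambda\ge0$. For fixed $t$ we obtain
\[
\E\Lambda(\mu_\tau)\ge1+\frac{\tau^2}{2t^2}\,\E s''-o(\tau^2).
\]

\emph{The sign of \eqref{second}.} Let $t\to\infty$ and write $v=|g|=t+\xi/t$. On $\xi>-t^2$, the variable $\xi$ has density $\kappa e^{-\xi-\xi^2/(2t^2)}$, where $\kappa\to0$. Since $(1+\xi/t^2)^r\to e^{2\xi}$ with all derivatives, locally uniformly, $f$ and its derivatives converge to those of
\[
\bar f(s,\eta)=\min_\zeta\{e^{2(\xi-s-\zeta)}+\eta\zeta^2\}.
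\]
At $(s,\eta)=(0,1)$, the definition of $F_\eta$ and the equation for its minimizer give
\begin{gather*}
f\le\min\{e^{2\xi},1+\xi^2\},\quad |f_{s\eta}|\le|f_s|\le2f,\quad 0\le f_\eta\le f,\quad |f_{\eta\eta}|\le2f,\\
f_{ss}=t^{-4}\big(v^2F_1''(v)+2vF_1'(v)\big),\qquad 0\le F_1''(v)\le\min\{r^2v^{r-2}/t^r,\,2t^2\}.
\end{gather*}
So $f$ and these derivatives are $O(\min\{e^{2\xi},1+\xi^2\})$, uniformly in $t$.

By dominated convergence, each expectation in \eqref{second}, divided by $\kappa$, tends to the corresponding integral for $\bar f$ against $e^{-\xi}d\xi$. Centering contributes only $O(\kappa^2)$, and the factors $\kappa$ cancel in each term. Both $\int\bar fe^{-\xi}d\xi$ and $\int\bar f^2e^{-\xi}d\xi$ are proportional to $e^{-s}$. Hence the first two terms of \eqref{second} cancel in the limit.

At $(0,1)$ we have $\bar f=\zeta+\zeta^2$ and $\bar f_\eta=\zeta^2$, where the minimizer $\zeta$ ranges over $(0,\infty)$ as $\xi$ varies. These two functions of $\xi$ are not proportional, so the third term has a positive limit. Thus $\E s''>0$ for large $t$. Fixing such a $t$ and then a small $\tau$ completes the proof.
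\end{proof}

\section{Conclusion}
We determined the optimal leading term in the Rademacher bound for MKL with any symmetric regularizer. Independent kernels attain it, and for kernel weight norms they can be taken to be the coordinates of the hypercube. Dependence between kernels adds a correction, which enters the generalization bound only through the confidence term. For the norms of \cite{KRB} this gives the exact asymptotic worst case, unless the two summands are balanced.

In the balanced case we showed that $\Rmax$ can exceed $V$, but we did not find its exact value. For the elastic net it lies asymptotically between $V$ and $\frac54V$. A closed form for $V$ in the balanced case with $p<2<q$ also remains open. Our lower bounds concern Rademacher complexity, and we do not claim that the factor $2L$ in \eqref{gen} is optimal.

\small
\begin{thebibliography}{99}
\bibitem{AFM} P. Awasthi, N. Frank, M. Mohri. On the Rademacher complexity of linear hypothesis sets. arXiv:2007.11045, 2020.
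\bibitem{BM} P. L. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR} 3, 2002.
\bibitem{BLT} P. C. Bellec, G. Lecu\'e, A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 2018.
\bibitem{Bha} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CMR} C. Cortes, M. Mohri, A. Rostamizadeh. Generalization bounds for learning kernels. \emph{ICML}, 2010.
\bibitem{GLSW} Y. Gordon, A. Litvak, C. Sch\"utt, E. Werner. Orlicz norms of sequences of random variables. \emph{Ann. Probab.} 30, 2002.
\bibitem{JS} T. Ju\v{s}kevi\v{c}ius, M. \v{S}ileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.
\bibitem{KST} S. M. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. \emph{JMLR} 13, 2012.
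\bibitem{KB} M. Kloft, G. Blanchard. On the convergence rate of $\ell_p$-norm multiple kernel learning. \emph{JMLR} 13, 2012.
\bibitem{KBSZ} M. Kloft, U. Brefeld, S. Sonnenburg, A. Zien. $\ell_p$-norm multiple kernel learning. \emph{JMLR} 12, 2011.
\bibitem{KRB} M. Kloft, U. R\"uckert, P. L. Bartlett. A unifying view of multiple kernel learning. arXiv:1005.0437, 2010.
\bibitem{MP} A. Maurer, M. Pontil. Structured sparsity and generalization. \emph{JMLR} 13, 2012.
\bibitem{MPR} A. Maurer, M. Pontil, B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. \emph{COLT}, 2014.
\bibitem{MiP} C. A. Micchelli, M. Pontil. Learning the kernel function via regularization. \emph{JMLR} 6, 2005.
\bibitem{MRT} M. Mohri, A. Rostamizadeh, A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem{MS} S. Montgomery-Smith. Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables. \emph{Israel J. Math.} 131, 2002.
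\bibitem{PinA} I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.} 22, 1994.
\bibitem{PinB} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{Suz} T. Suzuki. Unifying framework for fast learning rate of non-sparse multiple kernel learning. \emph{NIPS}, 2011.
\bibitem{SS} T. Suzuki, M. Sugiyama. Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. \emph{Ann. Statist.} 41, 2013.
\bibitem{Yan} Q. Yan. Mechanism design via correlation gap. \emph{SODA}, 2011.
\end{thebibliography}
\end{document}
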